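\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\FB}{\mathit{FB}}

\title{Linear versus Optimal Contracts via One Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite hidden-action principal-agent model with risk neutrality, limited liability, and ties broken for the principal. D\"utting, Roughgarden and Talgam-Cohen proved that a linear contract is max-min optimal when only the costs and expected rewards of the actions are known and zero is a possible reward. They also determined how well linear contracts approximate optimal ones.

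We derive both results from one elementary lemma, which asks where the agent deviates when a given expected payment is offered as a commission. One application of the lemma proves max-min optimality, without case analysis, affine contracts, or a zero-cost action. Repeated application proves all three approximation upper bounds, without the geometry of upper envelopes. A single family of examples shows that the resulting bounds are exact.
\end{abstract}

\section{Introduction}

\paragraph{Contracts and hidden actions.}
A principal hires an agent, who privately picks one of $n$ actions. Action $a$ costs him $c_a$ and brings her a random reward with mean $R_a$. She sees only the reward, so a contract assigns a non-negative payment to each of the $m$ possible outcomes. A \emph{linear} contract pays a fixed fraction $\alpha$ of the reward.

\paragraph{Two theorems on linear contracts.}
D\"utting, Roughgarden and Talgam-Cohen~\cite{DRT19} gave two explanations for the popularity of linear contracts. Their robustness theorem says that a principal who knows the costs and the means, but not the distributions, cannot guarantee herself more than the best linear contract earns, provided that the lowest reward is zero. Their approximation theorem bounds the loss from using a linear contract when the distributions are known. The bounds are in terms of the number of actions, the spread of the expected rewards, or the spread of the costs.

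\paragraph{Existing proofs of robustness.}
The original proof uses two families of distributions and a case analysis on the graph of the contract. The shortest proof we know of is the two-point argument used by D\"utting, Ezra, Feldman and Kesselheim~\cite[Theorem~6.1]{DEFK21} and sketched by Zuo~\cite[Section~1.1]{Zuo26}. Written out for the present model, it has three steps.
\begin{enumerate}
\item Put all probability on the lowest and highest outcomes, so that the contract acts as an affine one.
\item If the slope is non-negative, drop the intercept. The agent ranks the actions as before, and a zero-cost action ensures that he still participates.
\item If the slope is negative, the resulting contract would violate limited liability. Show instead that the chosen action has no higher mean than a zero-cost action, and compare with the contract that pays nothing.
\end{enumerate}

\paragraph{Existing proofs of the approximation bounds.}
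These use different tools. In~\cite{DRT19}, the agent's responses to linear contracts are first characterized by an upper envelope of lines. The bound in $n$ is a sum over the breakpoints of the envelope, and the recent survey~\cite{DFT26} takes the same route. The bound in the reward spread adds a bucketing argument. The bound in the cost spread further divides the buckets into two types.

\subsection{Our Contributions}

We base both theorems on the following observation (Lemma~\ref{lem:dev}). Suppose that a payment $T$ covers the cost of action $a$, and that obtaining $a$ for $T$ would beat every linear contract. Offer the commission $T/R_a$. The agent must strictly prefer some action with a lower mean, since otherwise this linear contract would beat itself.

\paragraph{Max-min robustness.}
We keep the two-point distributions from step~1 and replace the rest of the argument by this observation. Under these distributions the same deviation is profitable in the original contract, which is a contradiction.

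\begin{theorem*}[See Section~\ref{sec:robust}]
Fix the outcomes, the lowest of which is $0$, together with the costs and expected rewards of the actions. No limited liability contract has a higher worst-case payoff over the compatible distributions than the best linear contract.
\end{theorem*}

\paragraph{Approximation guarantees.}
Starting from a welfare-maximizing action and deviating repeatedly gives a chain of actions. All three upper bounds are estimates of one sum along this chain.

\begin{theorem*}[See Section~\ref{sec:approx}]
Let $\rho$ be the supremum, over a family of settings, of the ratio between the optimal payoff and the best linear payoff. Let $H,C>1$.
\begin{itemize}
\item[(a)] For settings with $n$ actions, $\rho=n$.
\item[(b)] For settings whose expected rewards are positive and within a factor $H$ of each other, $\rho=1+\ln H$.
\item[(c)] For settings whose positive costs are within a factor $C$ of each other, $\rho=2+\ln C$. If zero-cost actions are excluded, $\rho=1+\ln C$.
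\item[(d)] For settings with any fixed number $m\ge3$ of outcomes, $\rho=\infty$.
\end{itemize}
\end{theorem*}

Parts (b) and (c) appear in~\cite{DRT19} as $\Theta(\log H)$ and $\Theta(\log C)$. As in that paper, the upper bounds hold against the optimal welfare, and the examples have monotone likelihood ratios. We also recover its finer bounds in the number of linearly-implementable actions and the number of non-empty buckets. We do not revisit its separate lower bound for monotone contracts.

\paragraph{Discussion.}
The two-point argument is already short, so for robustness the saving is in structure more than in length. One argument replaces two, the slope of the contract never appears, and the zero-cost action is no longer needed. For approximation the saving is also in length: the envelope, its breakpoints, and the classification of buckets all disappear. The paper is self-contained.

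\paragraph{Organization.}
Section~\ref{sec:model} fixes the notation and Section~\ref{sec:dev} proves the lemma. Sections~\ref{sec:robust} and~\ref{sec:approx} derive the two theorems and are independent of each other.

\subsection{Further Related Work}

\paragraph{Sources of the ingredients.}
The two-point distributions occur already in~\cite{DRT19}. That they suffice on their own is observed in~\cite{DEFK21,Zuo26}; see also~\cite[Appendix~B]{DEFK23}. They reduce robustness to the optimality of linear contracts for success-or-failure outcomes. This is a known fact (\cite[Observation~2.1]{DEFK21}, \cite[Lemma~7]{GSW21}, \cite[Lemma~A.1]{DFPS25}), which our argument reproves.

Reshaping a contract while preserving the expected payment for the chosen action is a classical device. It is used by Innes~\cite{Innes90}, and in the appendix of~\cite{DRT19} on special cases in which simple contracts are optimal. Our contribution is to state it as a property of linear contracts alone, with $T$ an arbitrary number. In this form it can be iterated, and it proves both theorems.

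Our examples use the equal-revenue cost recursion of~\cite{DRT19}, with distributions that avoid the perturbation in their three-outcome construction. The expression $1+\ln H$ is familiar from equal-revenue calculations in monopoly pricing.

\paragraph{Other notions of robustness.}
Carroll~\cite{Carroll15} proves max-min optimality of linear contracts when the action set is only partly known. Zuo~\cite{Zuo26} treats known means with multidimensional outcomes by concavification. We do not address these models. For general background see~\cite{DFT24,DFT26}.

\section{The Principal-Agent Model}
\label{sec:model}

\paragraph{Settings and contracts.}
There are $m$ outcomes with rewards $0\le x_1\le\dots\le x_m$, where $x_m>0$ to avoid triviality. Each of the $n$ actions $a$ has a cost $c_a\ge0$ and a distribution $F_a$ over the outcomes. Its expected reward is $R_a$ and its \emph{welfare} is $W_a=R_a-c_a$.

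A \emph{contract} is a vector of payments $t_1,\dots,t_m\ge0$; non-negativity is called \emph{limited liability}. Put $T_a=\sum_jF_{a,j}t_j$. Action $a$ is \emph{incentive compatible} (IC) if it maximizes $T_a-c_a$, and \emph{individually rational} (IR) if $T_a\ge c_a$. Among the actions that are both, the agent picks one that maximizes the principal's \emph{payoff} $R_a-T_a$. The contract is said to \emph{implement} this action. If no action is IR, the agent declines and the payoff is $0$. The best payoff of any contract is denoted by $\OPT$.

\paragraph{Linear contracts.}
The linear contract $\alpha\ge0$ has $t_j=\alpha x_j$, so that $T_a=\alpha R_a$. Its payoff therefore depends only on the pairs $(R_a,c_a)$. Let $\ALG$ be the best payoff of a linear contract.\footnote{It is attained: parameters $\alpha>1$ earn at most $0$, and for each action the set of $\alpha\in[0,1]$ that make it IC and IR is compact.} Taking $\alpha=1$ shows that $\ALG\ge0$. An action is \emph{linearly-implementable} if some $\alpha\in[0,1]$ implements it.

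\paragraph{Ambiguous settings.}
An \emph{ambiguous} setting specifies only the outcomes and the pairs $(R_a,c_a)$, with $0\le R_a\le x_m$. As in~\cite[Assumption~A4]{DRT19}, it has $x_1=0$. Distributions with the means $R_a$ are called \emph{compatible}. The \emph{worst-case payoff} of a contract is the infimum of its payoff over all compatible distributions.

\paragraph{Regularity assumptions.}
The standing assumptions of~\cite{DRT19} are that expected rewards are distinct and costs increase strictly with them (A1), that a unique action maximizes welfare (A2), and that some action has cost zero (A3). The \emph{monotone likelihood ratio property} (MLRP) says that whenever $c_a<c_b$, the ratio $F_{b,j}/F_{a,j}\in[0,\infty]$ is nondecreasing in $j$, ignoring outcomes where both probabilities vanish. Our positive results use none of these conditions.

\section{Deviations from Linear Contracts}
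\label{sec:dev}

\begin{lemma}[Deviation]
\label{lem:dev}
Let $a$ be an action and let $T$ be a number with $c_a\le T<R_a-\ALG$. Then there is a linearly-implementable action $b$ such that $r=R_b/R_a$ satisfies
\begin{equation}
\label{eq:dev}
r<1\qquad\text{and}\qquad rT-c_b>T-c_a .
\end{equation}
\end{lemma}

\begin{proof}
Offer the linear contract $\alpha=T/R_a\in[0,1)$. Action $a$ is IR, so the agent picks some action $b$, and
\[
(1-\alpha)R_b\le\ALG<R_a-T=(1-\alpha)R_a .
\]
Hence $r<1$. The agent picked $b$ although the principal strictly prefers $a$, so he is not indifferent between them: $\alpha R_b-c_b>\alpha R_a-c_a$. This is~\eqref{eq:dev}.
\end{proof}

\section{Robust Optimality}
\label{sec:robust}

\begin{theorem}[{\cite[Theorem~1]{DRT19}}]
\label{thm:robust}
In an ambiguous setting, no limited liability contract has a higher worst-case payoff than the best linear contract.
\end{theorem}

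\begin{proof}
The best linear contract earns $\ALG$ under all compatible distributions. Consider the compatible distributions in which each action $a$ yields $x_m$ with probability $R_a/x_m$, and $x_1=0$ otherwise. Suppose that under them some contract $t$ implements an action $a$ with $R_a-T_a>\ALG$. Take $b$ and $r$ from Lemma~\ref{lem:dev} with $T=T_a$. Action $b$ behaves like $a$ with probability $r$ and yields $x_1$ otherwise, so $T_b=rT_a+(1-r)t_1\ge rT_a$. By~\eqref{eq:dev}, $T_b-c_b>T_a-c_a$. Thus $a$ is not IC, a contradiction.
\end{proof}

Matching the expected payment is what removes both the case analysis and Assumption~A3. The commission $T_a/R_a$ is non-negative whatever the slope of $t$, and it keeps $a$ individually rational. For example, take a single action with $R_a=1$ and $c_a=1/2$, and a flat wage of $1/2$. Dropping the intercept leaves the zero contract, which the agent declines. The commission $1/2$ earns the same payoff as the wage.

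\section{Approximation Guarantees}
\label{sec:approx}

Let $\FB=\max_aW_a$ be the first-best welfare. By individual rationality, implementing $a$ earns the principal at most $W_a$. If $\FB\le0$ then $\OPT=\ALG=0$, and such settings are left out of the definition of $\rho$. Throughout this section we assume $\FB>0$, so that $\ALG\le\OPT\le\FB$. Scaling all rewards and costs by a common factor changes none of the ratios.

\subsection{Dependence on the Number of Actions}

The following pair of results gives parts (a) and (d).

\begin{theorem}
\label{thm:N}
If $N\le n$ actions are linearly-implementable, then $\FB\le N\cdot\ALG$.
\end{theorem}

\begin{theorem}
\label{thm:Nlow}
For all $n\ge2$, $m\ge3$ and $\varepsilon>0$, some setting with $n$ actions and $m$ outcomes satisfies A1--A3 and MLRP and has $\OPT/\ALG\ge n-\varepsilon$.
\end{theorem}

\paragraph{Proof of the upper bound.}
A \emph{chain} is a sequence of linearly-implementable actions $b_0,\dots,b_s$, with $s\ge1$, whose ratios $r_j=R_{b_j}/R_{b_{j-1}}$ satisfy
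\begin{equation}
\label{eq:chain}
0<r_j<1\qquad\text{and}\qquad c_{b_j}<r_j\,c_{b_{j-1}}\qquad(1\le j\le s).
\end{equation}
Its \emph{weight} is $1+\sum_{j=1}^s(1-r_j)$.

\begin{lemma}
\label{lem:chain}
If $B\ge1$ and every chain has weight at most $B$, then $\FB\le B\cdot\ALG$.
\end{lemma}

\begin{proof}
We may assume $\ALG<\FB$. Fix $\lambda$ strictly between them. Let $b_0$ be the action implemented by $\alpha=1$, so that $W_{b_0}=\FB$. As long as the current action $a$ has $W_a>\lambda$, apply Lemma~\ref{lem:dev} with $T=R_a-\lambda$ and move to the resulting action $b$. With this choice of $T$, inequality~\eqref{eq:dev} reads $W_b-r\lambda>W_a-\lambda$, that is,
\begin{equation}
\label{eq:step}
W_a-W_b<\lambda(1-r).
\end{equation}
It also gives $rT-c_b>T-c_a\ge r(T-c_a)$. So $c_b<rc_a$, and in particular $r>0$.

Expected rewards strictly decrease, so the process stops. It produces a chain $b_0,\dots,b_s$ with $W_{b_s}\le\lambda$. Summing~\eqref{eq:step} yields $\FB\le\lambda+\lambda\sum_j(1-r_j)\le\lambda B$. Now let $\lambda$ decrease to $\ALG$.
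\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
The actions of a chain are distinct, so its weight is at most $s+1\le N$. Apply Lemma~\ref{lem:chain}.
\end{proof}

\paragraph{Proof of the lower bound.}
We choose the costs so that~\eqref{eq:step} becomes an equality with $\lambda=1$.

\begin{lemma}
\label{lem:example}
Let $n\ge2$, $m\ge3$ and $1\le R_1<\dots<R_n$. Put
\[
W_i=1+\sum_{k=2}^i\Bigl(1-\frac{R_{k-1}}{R_k}\Bigr),\qquad c_i=R_i-W_i .
\]
There is a setting with $m$ outcomes and with these expected rewards and costs in which $0<\ALG\le1$ and $\OPT=W_n$. It satisfies A1, A2 and MLRP, and also A3 if $R_1=1$.
\end{lemma}

\begin{proof}
With $R_0=c_0=0$, we have $c_i-c_{i-1}=(1-1/R_i)(R_i-R_{i-1})$ for all $i\ge1$. Thus $0\le R_1-1=c_1<\dots<c_n$. Since $W_i$ also increases strictly, the claims about A1--A3 follow.

If the linear contract $\alpha$ implements action $i$, then $\alpha R_i-c_i\ge\alpha R_{i-1}-c_{i-1}$, by IC for $i\ge2$ and by IR for $i=1$. Hence $\alpha\ge1-1/R_i$, and the payoff $(1-\alpha)R_i$ is at most $1$. Positivity of $\ALG$ follows from Theorem~\ref{thm:N}.

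As outcomes take $0$, $R_{n-1}$, and $m-2$ distinct \emph{high} values that exceed $R_{n-1}$ and average to $R_n$. Action $i<n$ yields $R_{n-1}$ with probability $R_i/R_{n-1}$, and $0$ otherwise. Action $n$ is uniform on the high values. MLRP holds among the first $n-1$ actions, because they use two outcomes and the probability of the better one increases with $i$. The likelihood ratio of action $n$ to any other action is first $0$ and then $\infty$.

Finally, pay $c_n$ for the high values and nothing otherwise. Action $n$ gives the agent utility $0$, and no action gives him more. The principal therefore earns $W_n=\FB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Nlow}]
Take $R_i=q^{1-i}$ in Lemma~\ref{lem:example}, where $0<q<1$. Then $W_n=n-(n-1)q$, which is at least $n-\varepsilon$ for small $q$.
\end{proof}

\subsection{Dependence on the Range of Expected Rewards}

The next pair gives part (b). A \emph{bucket} is an interval $[2^k,2^{k+1})$ with $k$ an integer. Buckets serve here only to recover the refined bounds of~\cite{DRT19}, namely $2K$ for rewards and $4K$ for costs when $K\ge1$ buckets are occupied.

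\begin{theorem}
\label{thm:H}
If the expected rewards lie in $[1,H]$ and occupy $K$ buckets, then
\[
\FB\le\min\{1+\ln H,\ (1+\ln2)K\}\cdot\ALG .
\]
\end{theorem}

\begin{corollary}
\label{cor:H}
For every $H>1$, the ratio $\OPT/\ALG$ comes arbitrarily close to $1+\ln H$ in settings that satisfy A1--A3 and MLRP and have expected rewards in $[1,H]$.
\end{corollary}

We use the following estimate for both rewards and costs.

\begin{observation}
\label{obs:sum}
If $y_0>\dots>y_s>0$ occupy at most $K$ buckets, where $s\ge0$, then
\[
1+\sum_{j=1}^s\Bigl(1-\frac{y_j}{y_{j-1}}\Bigr)\le\min\Bigl\{1+\ln\frac{y_0}{y_s},\ (1+\ln2)K\Bigr\}.
\]
\end{observation}

\begin{proof}
The first bound follows by telescoping $1-r\le\ln(1/r)$. For the same reason, the steps inside any one bucket contribute at most $\ln2$ in total. At most $K-1$ steps change bucket, and each contributes at most $1$.
\end{proof}

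\begin{proof}[Proof of Theorem~\ref{thm:H}]
Bound the weight of a chain by Observation~\ref{obs:sum} with $y_j=R_{b_j}$, and apply Lemma~\ref{lem:chain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:H}]
Apply Lemma~\ref{lem:example} to the rewards $H^{i/k}$, $0\le i\le k$. The ratio is at least $1+k(1-H^{-1/k})$, which tends to $1+\ln H$ as $k\to\infty$.
\end{proof}

\subsection{Dependence on the Range of Costs}

By~\eqref{eq:chain}, costs fall faster than rewards along a chain. Part (c) therefore needs no new idea.

\begin{theorem}
\label{thm:C}
Suppose that the positive costs lie in $[1,C]$, where $C\ge1$, and occupy $K$ buckets. Let $z=1$ if some action has cost zero, and $z=0$ otherwise. Then
\[
\FB\le\bigl(z+\min\{1+\ln C,\ (1+\ln2)K\}\bigr)\cdot\ALG .
\]
\end{theorem}

\begin{corollary}
\label{cor:C}
Let $C>1$, and consider settings that satisfy A1, A2 and MLRP and have their positive costs in $[1,C]$. The ratio $\OPT/\ALG$ comes arbitrarily close to $1+\ln C$ without a zero-cost action, and to $2+\ln C$ with one.
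\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
By~\eqref{eq:chain}, the costs along a chain strictly decrease and $1-r_j<1-c_{b_j}/c_{b_{j-1}}$. Apply Observation~\ref{obs:sum} to the positive ones. Only the last cost can be zero, in which case $z=1$ and the last step adds at most $1$ to the weight. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
Choose $M>2$ so large that $D=C(M-2)/M$ exceeds $1$. Apply Lemma~\ref{lem:example} to the rewards $MD^{i/k}$, $0\le i\le k$. All costs are positive, and the ratio is at least $1+k(1-D^{-1/k})$. Putting the reward $1$ in front of the list creates a zero-cost action and raises this bound by $1-1/M$.

In both settings the lowest positive cost belongs to the action with reward $M$. This action has welfare below $2$, so its cost exceeds $M-2$. Every cost is below the top reward $MD=C(M-2)$. After division by $M-2$, the positive costs therefore lie in $[1,C]$. Let $k\to\infty$ and then $M\to\infty$.
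\end{proof}

\section{Conclusion}

Both theorems of~\cite{DRT19} rest on the same fact: a commission that would be too profitable for the principal sends the agent to a less productive action. Under two-point distributions with lowest reward zero, limited liability prevents any other contract from deterring this deviation, which gives robustness. Each such deviation loses only a bounded amount of welfare, which gives the approximation guarantees.

\end{document}
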